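# Secure Multi-agent Reinforcement Learning with Byzantine Nodes: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Pan, Li and Jin (2026) analyze a decentralized actor-critic algorithm for service systems with unbounded queues and Byzantine agents. Their main theorem states that the cooperative policies converge almost surely to the limit set of a projected differential inclusion. We give a short proof based on one seminorm, which measures averages over short time windows. The proof needs no Poisson equation, rescaling argument or general theorem of stochastic approximation. It also yields their companion error bound for the critics, after a necessary correction. We show by example that the printed bound is false in general. It becomes true when a mean reward term is replaced by the observed one, and it holds as printed under the noise condition that the original proof takes for granted.

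## 1. Introduction

### 1.1. Motivation

Agents that learn by exchanging parameters can defend themselves by discarding extreme messages. Jiang et al. (2026), henceforth JPLJ, combine this defense with a safe fallback policy for queueing networks. They state that the queues are stable (their Proposition 3.9), that the critics stay near their targets (Theorem 3.10), and that the policies converge (Theorem 3.11).

Three features complicate the analysis. The basis functions are unbounded, the adversary influences the averaging weights, and the sampling distribution moves with the policy. JPLJ address them by assembling several general results. We show that a few direct estimates suffice.

### 1.2. Related work

Consensus-based actor-critic methods were analyzed by Zhang et al. (2018). Resilient versions with bounded features appear in Figura et al. (2021) and Ye et al. (2024), the closest predecessors of JPLJ. Figura et al. already illustrate that trimming can bias a critic. Lee & Panagou (2026) use a different protocol that removes corrupted messages altogether. The trimming rule used here, W-MSR, is due to LeBlanc et al. (2013). Our Lemma A.3 recasts their multi-step counting argument as a one-step inequality.

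Konda & Tsitsiklis (2003) treat unbounded state spaces through Poisson equations, and they damp the actor when the critic is large. Without such damping, stability is usually proved by rescaling (Borkar & Meyn, 2000). Mahadevan et al. (2026) do this for two timescales and a noise chain with a fixed stationary law.

Several of our ingredients are classical. Window conditions on the noise come from Kushner & Clark (1978); see Kouritzin & Sadeghi (2015) for pathwise analysis of linear recursions. Our averaging argument is a finite version of the Poisson series method (Benveniste et al., 1990). Positivity of the mean temporal-difference (TD) matrix is due to Tsitsiklis & Van Roy (1997), and Schapire & Warmuth (1996) study TD along arbitrary sequences. For the actor we use the reflection map, as in Dupuis & Nagurney (1993), and the pseudotrajectory viewpoint of Benaïm et al. (2005).

### 1.3. Our contributions

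We prove the policy convergence theorem of JPLJ with the same differential inclusion and the same class of step sizes. The two proofs compare as follows.

| Step | JPLJ | This paper |
|---|---|---|
| Consensus | Quoted mean-square contraction, then a localized moment bound | A potential that shrinks at every step (Lemma A.3) |
| Markov noise | Poisson solutions, with quoted moment and Lipschitz bounds | One shift identity, iterated (Lemma B.1) |
| Critic boundedness and tracking | Rescaling, contradiction and two quoted tracking lemmas | One Euler estimate, used twice (Lemma A.2) |
| Actor | Quoted theorem on differential inclusions, with continuity lemmas | Gronwall's inequality |

Beyond textbook facts, we quote only Harris' ergodic theorem and basic properties of reflection in an interval.

The proof also settles two points that the original passes over. Trimming generally produces a different averaging matrix in each coordinate, and we allow this. Moreover, the actor step is proportional to the critic, so the policy cannot be assumed slow while the critic is being bounded. We bound the critic without that assumption.

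We cannot prove the critic bound exactly as printed, because it is false (Section 4). Theorem 3.7 gives a corrected bound that is always finite, together with conditions under which the printed one follows.

## 2. Model and Algorithm

### 2.1. Service system with affinity

A state $s=(x,f)\in\mathbb R_{\ge0}^N\times[0,1]^m$ lists queue lengths and affinities. The joint action $a$ lies in a finite set, and the next state has law $P(\cdot\mid s,a)$. The discount factor is $\gamma\in(0,1)$. We write $|\cdot|$ for Euclidean and operator norms. Matrix inequalities refer to quadratic forms.

### 2.2. Cooperative and Byzantine agents

There are $n\ge2$ cooperative agents. Agent $i$ has a reward $r_i(s,a)$, a policy $\pi_i(\cdot\mid s;\theta^i)$ and a critic $w^i=(v^i,\omega^i)\in\mathbb R^d$. The critic estimates the value by $\phi(s)^\top v^i$ and the team reward by $\psi(s,a)^\top\omega^i$. The parameter $\theta=(\theta^i)$ lies in a compact box $\Theta=\prod_i\Theta^i$.

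The other agents are Byzantine. They send arbitrary messages, possibly different ones to different neighbors, and follow a joint policy $\pi_t^-$ with limit $\pi_*^-$.

Initial values are fixed. The history $\mathcal F_t$ contains everything determined before the action at time $t$ is drawn, including $s_t,\theta_t,w_t$ and $\pi_t^-$.

### 2.3. Secure learning algorithm

A shared coin selects the agents' own policies with probability $\varepsilon(s_t)=\min(1,1/|s_t|)$. Otherwise the joint action follows a safe profile $\pi^{\rm safe}$, as in equation (26) of JPLJ. With the limiting Byzantine policy, the action law is
$$\mu_\theta(a\mid s)=\varepsilon(s)\,\pi_*^-(a^-\mid s)\prod_i\pi_i(a_i\mid s;\theta^i)+(1-\varepsilon(s))\,\pi^{\rm safe}(a\mid s).$$
Let $P_\theta$ and $P_{\rm safe}$ be the state kernels under $\mu_\theta$ and $\pi^{\rm safe}$.

The step sizes for $v,\omega,\theta$ are $\alpha_t,\kappa_t\alpha_t,\beta_t$. Put $\phi_t=\phi(s_t)$ and $\psi_t=\psi(s_t,a_t)$. The eligibility trace is $z_t=\zeta z_{t-1}+\phi_t$, where $z_{-1}=0$ and $\zeta=\gamma\lambda$ with $\lambda\in[0,1]$. Each cooperative agent computes
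$$\tilde w_t^i=w_t^i+\alpha_t(b_t^i-A_tw_t^i),\tag{1}$$
where
$$A_t=\begin{pmatrix}z_t(\phi_t-\gamma\phi_{t+1})^\top&0\\0&\kappa_t\psi_t\psi_t^\top\end{pmatrix},\qquad b_t^i=r_i(s_t,a_t)\begin{pmatrix}z_t\\ \kappa_t\psi_t\end{pmatrix}.$$

It then obtains $w_{t+1}^i$ by **W-MSR aggregation** in each coordinate. Among the received values strictly above its own, it discards the $H$ largest, or all of them if there are fewer. It does the same below its own value. It then takes a convex combination of the retained values, which include its own.

With $\Psi$ denoting projection, the actor update is
$$\theta_{t+1}^i=\Psi_{\Theta^i}(\theta_t^i+\beta_tF_t^iw_t^i),\qquad F_t^i=\nabla_{\theta^i}\log\pi_i(a_{i,t}\mid s_t;\theta_t^i)\begin{pmatrix}\gamma\phi_{t+1}-\phi_t\\ \psi_t\end{pmatrix}^{\!\top}.\tag{2}$$

Let $G(\theta),h^i(\theta),B^i(\theta)$ be the means of $A_t,b_t^i,F_t^i$ for the stationary chain and trace under $\mu_\theta$. They exist by Proposition 3.6 below. The critic's target $w^*(\theta)$ solves $G(\theta)w=\frac1n\sum_ih^i(\theta)$. Like JPLJ, we do not display the factor $\kappa_t$ in $G$ and $h^i$. It cancels from $w^*$.

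## 3. Stability Analysis

### 3.1. Assumptions

**Assumption 3.1.** Let $V(s)=\sum_je^{\sigma_jx_j}$ with $\sigma_j>0$.

- (a) $P_{\rm safe}V\le\rho_0V+B_0$ for some $\rho_0<1$ and $B_0<\infty$.
- (b) On each bounded set of states, $P_{\rm safe}^k(s,\cdot)\ge\chi$ for some $k\ge1$ and some nonzero measure $\chi$.
- (c) One-step changes of the state are uniformly bounded.
- (d) $\mu_\theta\ge c_0\pi^{\rm safe}$ for some $c_0>0$ and all $\theta$. This is automatic where $|s|\ge2$.

**Assumption 3.2.** Each $\pi_i$ is positive and twice differentiable in $\theta^i$. The functions $r_i,\phi,\psi$ and the first two derivatives of $\log\pi_i$ are bounded by a polynomial in $|s|$, uniformly on $\Theta$. Each $G(\theta)$ is nonsingular.

**Assumption 3.3.** The step sizes are positive and nonrandom. Each sequence has infinite sum, finite sum of squares, and consecutive ratios tending to 1. Also $\beta_t=o(\alpha_t)$, and $\kappa_t$ is bounded away from $0$ and $\infty$.

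**Assumption 3.4.** Each cooperative agent has at most $H$ Byzantine in-neighbors, and gives every retained value weight at least $\nu>0$. The graph is $(2H+1)$-robust: of any two disjoint nonempty sets of nodes, one contains a node with at least $2H+1$ in-neighbors outside that set.

**Assumption 3.5.** The limit $\pi_*^-$ is nonrandom, and $\pi_t^-\to\pi_*^-$ uniformly, almost surely.

These are the hypotheses of JPLJ with their implicit parts written out:

- Conditions 3.1(b)–(d) are used in their Appendix C.1.
- The derivative bounds are our reading of their Assumption 3.3, in the framework of Konda & Tsitsiklis (2003) that their Appendix C.3 invokes.
- Their Theorem 3.10 presupposes that $G(\theta)$ is nonsingular.
- Assumption 3.5 is our reading of their Assumption 3.8, which names no norm.

We need neither their rate condition on $\pi_t^-$ nor radial unboundedness of the features.

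### 3.2. Main results

The first result concerns the queues. Put $U=\sqrt V$.

**Proposition 3.6.** *Under Assumption 3.1, $\sup_t\mathbb EV(s_t)<\infty$, and each $P_\theta$ has a unique invariant law $\eta_\theta$. There are $C<\infty$ and $\varrho<1$, independent of $\theta$, such that $\eta_\theta V\le C$ and*
$$|P_\theta^kf-\eta_\theta f|\le C\varrho^kU\qquad\text{whenever }|f|\le U.\tag{3}$$

The critic bound needs two definitions. A *window* is an integer interval $\mathcal I=[p,q)$ whose *length* $\tau=\sum_{t\in\mathcal I}\alpha_t$ is at most 1. Write $\Sigma_{\mathcal I}x=\sum_{t\in\mathcal I}\alpha_tx_t$. Let $[\![x]\!]$ be the least $K\in[0,\infty]$ such that
$$|\Sigma_{\mathcal I}x|\le K\tau+o(1)\qquad\text{uniformly over windows as }p\to\infty.$$
This is a seminorm, possibly infinite, and $[\![x]\!]\le\limsup|x_t|$. We call $x$ *null* if $[\![x]\!]=0$, and write $x\approx y$ if $x-y$ is null.

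Next, every value retained by W-MSR lies in the range of the cooperative values. Indeed, at most $H$ messages lie beyond either end of that range, and they are discarded first. So in coordinate $k$ the aggregation acts on the cooperative values as a row-stochastic matrix $C_t^{(k)}$. Fix any such matrices, put $J=\frac1n\mathbf1\mathbf1^\top$, and for $y=(y^1,\dots,y^n)$ define $L_ty\in\mathbb R^d$ by
$$(L_ty)^{(k)}=\tfrac1n\mathbf1^\top(C_t^{(k)}-J)\,y^{(k)}.$$
JPLJ use one matrix for all coordinates. Since $\mathbf1^\top C(I-J)=\mathbf1^\top(C-J)$ for row-stochastic $C$, their bound (15) says that, for some $\delta'>0$,
$$\limsup_t\|w_t^i-w^*(\theta_t)\|_\infty\le\frac2{\delta'}\limsup_t\big\|L_t\big(h(\theta_t)+w_t/\alpha_t\big)\big\|_\infty.\tag{4}$$

**Theorem 3.7 (critic).** *Under Assumptions 3.1–3.5 there are nonrandom $\delta>0$ and $K<\infty$ such that, almost surely, $w_t^i-w_t^j\to0$ for all cooperative $i,j$, and*
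$$\limsup_t|w_t^i-w^*(\theta_t)|\le\frac1\delta\,[\![L_t(b_t+w_t/\alpha_t)]\!]\le K.\tag{5}$$
*Consequently:*

- *(a) Bound (4) always holds with $b_t$ in place of $h(\theta_t)$.*
- *(b) Bound (4) holds as printed if $L_t(b_t-h(\theta_t))$ is null. This is so whenever the matrices $C_t^{(k)}$ have nonrandom column sums.*
- *(c) If $H=0$ and the weights are doubly stochastic, then $w_t^i-w^*(\theta_t)\to0$.*

JPLJ treat the sequence in (b) as martingale noise in their Appendix C.2.3, which would make it null. They also invoke double stochasticity there for the case $H=0$.

For the actor, define $\bar g^i(\theta)$ as JPLJ do. It is the set of all limits of
$$\frac1{m_k}\sum_{t=p_k}^{p_k+m_k-1}B^i(\theta)w_t^i\qquad\text{along sequences }p_k,m_k\to\infty.$$
Consider the inclusion
$$\dot\theta^i\in\Psi_{\Theta^i}[\bar g^i(\theta)],\qquad i=1,\dots,n,\tag{6}$$
where $\Psi[\cdot]$ deletes the velocity components that point out of the box. Solutions are absolutely continuous paths in $\Theta$ satisfying (6) almost everywhere. The *limit set* is understood as in Kushner & Yin (2003), on whom JPLJ rely:
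$$\Lambda=\bigcap_{T>0}\overline{\{x(u):u\ge T,\ x\text{ a solution of (6)}\}}.$$

**Theorem 3.8 (actor).** *Under Assumptions 3.1–3.5, $\operatorname{dist}(\theta_t,\Lambda)\to0$ almost surely.*

Appendix A collects the tools, and Appendix B proves the three results.

## 4. Case Study

We show that (4) can fail for every $\delta'$.

### 4.1. Scenario and setup

Take four cooperative agents and one Byzantine agent on the complete graph, which is 3-robust. Let $H=1$, weight the retained values equally, and break ties by index. Queues start empty, receive no jobs and drain at unit rate. Actions have no effect, and all policies are uniform.

One affinity coordinate encodes a label in $\{0,1,2,3,4\}$, and the others are reset to zero. From label 0 the next label is uniform. From any other value of this coordinate the next label is 0. Each nonzero label therefore has stationary probability $1/9$. Agent $i$ earns 1 at label $i$ and 0 at the other labels, with linear interpolation in between.

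Let $\phi=\psi=1+\|x\|_1$, which equals 1 along the trajectory. Take $\lambda=0$, $\kappa_t=1$, $\alpha_t=(t+2)^{-2/3}$ and $\beta_t=(t+2)^{-1}$. Start at label 0 with zero critics. Our assumptions and those of JPLJ hold, and $\omega^*=1/9$.

### 4.2. Stability analysis

The attacker treats both critic coordinates alike.

*At label 0*, the cooperative values are either all equal, or one exceeds three equal others. The attacker sends a very low value to the high agent, if there is one, and a very high value to the rest. Only its own messages are discarded. Hence $C_t=J$, and the agents agree exactly afterwards.

*At label $i\ne0$*, the previous label was 0, so the agents start in agreement. Step (1) puts agent $i$ above the others by $\alpha_t$. The attacker sends a very high value to everyone. Agent $i$ discards that message and one low value, and so keeps $1/3$ of the increment. The others discard only the attacker's message and gain $1/4$ of the increment. The mean gain is $\frac14(\frac13+\frac34)\alpha_t=\frac{13}{48}\alpha_t$.

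In the first case $L_t=0$. In the second, $h^j(\theta_t)+w_t^j/\alpha_t$ does not depend on $j$, so $L_t$ annihilates it. Thus the right side of (4) is zero. However, the cooperative mean of $\omega$ satisfies
$$\bar\omega_{t+1}=\bar\omega_t+\alpha_t\big(\tfrac{13}{48}\mathbf 1\{\text{label}_t\ne0\}-\bar\omega_t\big).$$
By Lemmas A.2 and B.1, $\bar\omega_t\to\frac{13}{48}\cdot\frac49=\frac19+\frac1{108}$. The left side of (4) is therefore at least $1/108$.

## 5. Conclusions

Convergence of the secure actor-critic algorithm follows from a contraction of the disagreement, positivity of the TD matrix on windows, and a shift identity. The critic's error must be measured against observed rewards, because an adversary can correlate the averaging weights with them. This correction leaves the policy convergence theorem unchanged.

# Appendices

## A. Technical Tools

### A.1. Window estimates

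Three facts follow directly from the definition of the seminorm:

- If $|x_t|\le y_t$ eventually, then $[\![x]\!]\le[\![y]\!]$.
- If $[\![x]\!]<\infty$, then $\alpha_tx_t\to0$, by considering one-point windows.
- If $[\![\,|x|\,]\!]<\infty$, then $o(1)\,x_t$ is null.

**Lemma A.1.**

*(a) If $[\![\,|x|\,]\!]<\infty$, then $x_{t+1}\approx x_t$.*

*(b) Suppose $x_t\ge0$ and eventually $x_{t+1}\le\rho x_t+y_t$, where $0\le\rho<1$ and $[\![y]\!]<\infty$. Then $[\![x]\!]\le[\![y]\!]/(1-\rho)$.*

*Proof.* (a) Replacing $\alpha_tx_{t+1}$ by $\alpha_{t+1}x_{t+1}$ changes a window sum by $o(1)$, because $\alpha_t/\alpha_{t+1}\to1$. The new sum is $\Sigma_{\mathcal I}x+\alpha_qx_q-\alpha_px_p=\Sigma_{\mathcal I}x+o(1)$.

(b) Fix $\rho'\in(\rho,1)$. Eventually $\rho'\alpha_{t+1}x_{t+1}\le\rho\alpha_tx_t+\alpha_ty_t$. As $\alpha_ty_t\to0$, this forces $\alpha_tx_t\to0$. Summing over a window gives $(\rho'-\rho)\Sigma_{\mathcal I}x\le\alpha_px_p+\Sigma_{\mathcal I}y$. Let $\rho'\uparrow1$. ∎

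**Lemma A.2.** *Let $x_{t+1}=x_t+\alpha_t\big(u_t-A_t(x_t-y_t)\big)$, where $[\![\,|A|+|u|\,]\!]<\infty$. Suppose that, uniformly over windows, $y_q-y_p=o(1)$ and*
$$\Sigma_{\mathcal I}A\succeq(\delta\tau-o(1))I\tag{7}$$
*for some $\delta>0$. Then $\limsup|x_t-y_t|\le[\![u]\!]/\delta$.*

*Proof.* Put $e=x-y$. Fix a small $T>0$ and cut a tail of the time axis into consecutive windows $[p,q)$ of length $T-o(1)$. The estimates below hold for large $p$, with constants independent of $T$. For $p\le t\le q$,
$$e_t-e_p=\sum_{j=p}^{t-1}\alpha_j(u_j-A_je_j)+o(1).$$
Hence $E=\max_t|e_t-e_p|$ satisfies $E\le O(T)(1+|e_p|+E)$, so $E\le O(T)(1+|e_p|)$. Replacing $e_j$ by $e_p$ in the sum now gives
$$e_q=(I-\Sigma_{\mathcal I}A)e_p+\Sigma_{\mathcal I}u+O(T^2)(1+|e_p|).$$
By (7), $|(I-\Sigma_{\mathcal I}A)e_p|^2\le(1-2\delta T+O(T^2))|e_p|^2$. Therefore
$$|e_q|\le\big(1-\delta T+O(T^2)\big)|e_p|+T[\![u]\!]+O(T^2).$$
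Iterating, $\limsup|e_p|\le[\![u]\!]/\delta+O(T)$ along the endpoints. The bound on $E$ extends this to all times. Let $T\downarrow0$. ∎

### A.2. Properties of resilient consensus

For $x\in\mathbb R^n$ put $\operatorname{osc}x=\max x-\min x$. Define
$$D(x)=\max_{S,S'}\frac{\min_Sx-\max_{S'}x}{\ell_{|S|+|S'|}},\qquad \ell_r=1-(\nu/2)^{n+1-r},$$
where $S,S'$ range over disjoint nonempty sets of cooperative agents. Since $\frac12\le\ell_r\le\ell_2<1$ for $2\le r\le n$,
$$\operatorname{osc}x\le D(x),\qquad D(x+y)\le D(x)+2\operatorname{osc}y.\tag{8}$$

**Lemma A.3.** *If one W-MSR round takes the cooperative values $x$ to $x'$, then $D(x')\le\ell_2D(x)$.*

*Proof.* Fix $S,S'$ and put $r=|S|+|S'|$. Let $u$ be the least value retained by an agent of $S$, and $u'$ the greatest value retained by an agent of $S'$. We claim that
$$u-u'\le\ell_{r+1}D(x).$$
As $\ell_{r+1}\ge0$, we may assume $u>u'$. Agents retain their own values, so $x\ge u$ on $S$ and $x\le u'$ on $S'$. By robustness and symmetry, we may suppose that some $i\in S$ has $H+1$ cooperative in-neighbors outside $S$. Agent $i$ discards every value below $u$, and it discards at most $H$ values below its own. So one of these neighbors, $j$, has $x_j\ge u$. Then $j\notin S'$, and the pair $(S\cup\{j\},S')$ proves the claim.

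Retained values lie in $[\min x,\max x]$ and have weight at least $\nu$. Hence
$$\min_Sx'-\max_{S'}x'\le(1-\nu)\operatorname{osc}x+\nu(u-u')\le(1-\nu+\nu\ell_{r+1})D(x).$$
Finally, $1-\nu+\nu\ell_{r+1}=2\ell_r-1\le\ell_r^2\le\ell_2\ell_r$. ∎

### A.3. Two quoted results

**Harris' theorem** (Hairer & Mattingly, 2011, Theorems 1.2–1.3). Suppose a Markov kernel satisfies $PU\le\rho U+K$, with $U\ge1$ and $\rho<1$. Suppose also that $P(s,\cdot)\ge\chi\ne0$ on $\{U\le R\}$ for some $R>2K/(1-\rho)$. Then $P$ has a unique invariant law and satisfies (3), with constants depending only on $\rho,K,R$ and the mass of $\chi$.

**Reflection in a box** (Kruk et al., 2007, Sections 1.2–1.3, applied in each coordinate). For each càdlàg path $y$ starting in $\Theta$, there is a unique $\Theta$-valued path $\Gamma y=y+k^--k^+$ such that each coordinate of $k^-$ (resp. $k^+$) is nondecreasing from zero and increases only when that coordinate of $\Gamma y$ is at its lower (resp. upper) endpoint. The map $\Gamma$ preserves absolute continuity. It is Lipschitz in the uniform norm on $[0,T]$, with a constant independent of $T$.

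On step paths, this definition amounts to projecting after each jump. For absolutely continuous $y$, it gives $(\Gamma y)'=\Psi[y']$ almost everywhere. Indeed, an interior coordinate moves with $y$. A coordinate at an endpoint has derivative zero, and the corresponding component of $y'$ is then zero or points outward.

## B. Proofs of the Main Results

Here $C$ denotes nonrandom constants, and statements about sequences hold almost surely. Only countably many sequences occur. Windows use the steps $\alpha_t$ unless stated otherwise. Lemma A.1, Appendix B.1 and Lemma B.1 hold equally with $\beta_t$, by the same proofs.

### B.1. Proof of Proposition 3.6

Bounded jumps give $V(s_{t+1})\le CV(s_t)$ under any action. Since $\varepsilon(s)\to0$ as $|s|\to\infty$, there are $\rho<1$ and $K_0$ such that
$$\mathbb E[V(s_{t+1})\mid\mathcal F_t]\le(\rho_0+C\varepsilon(s_t))V(s_t)+B_0\le\rho^2V(s_t)+K_0^2.$$
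Thus $\sup_t\mathbb EV(s_t)<\infty$. With $U_t=U(s_t)$, Jensen's inequality gives
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le\rho U_t+K_0.\tag{9}$$

The same inequalities hold for $P_\theta$, so $P_\theta^kU\le\rho U+K_0/(1-\rho)$ for every $k\ge1$. Fix $R>2K_0/(1-\rho)^2$. Assumption 3.1(b),(d) gives $k$ and $\chi$ with $P_\theta^k\ge c_0^k\chi$ on $\{U\le R\}$. Harris' theorem applies to $P_\theta^k$, uniformly in $\theta$. By uniqueness, its invariant law is also invariant for $P_\theta$, and (3) extends to all powers because $P_\theta^jU\le CU$. Finally, $\eta_\theta(V\wedge r)=\lim_jP_\theta^j(V\wedge r)\le K_0^2/(1-\rho^2)$ for every $r$. ∎

**Two consequences.** Martingale differences $\xi_t$ that are bounded in $L^2$ are null, because $\sum\alpha_t\xi_t$ converges. So (9) and Lemma A.1(b) give $[\![U]\!]\le C$.

Call a sequence *tame* if it is bounded by a fixed polynomial in $|s_t|+|z_{t-1}|$. For example, $s_{t+1},z_t,A_t,b_t$ and $F_t^i$ are tame. For $k\ge1$ we have $|s|^k\le C_kU(s)$, and convexity gives $|z_t|^k\le\zeta|z_{t-1}|^k+C_kU_t$. Taking expectations, and separately applying Lemma A.1(b), we obtain the first consequence:
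$$x\text{ tame}\quad\Longrightarrow\quad\sup_t\mathbb E|x_t|^2<\infty\ \text{ and }\ [\![\,|x|\,]\!]\le C.\tag{10}$$

Call $f(\theta,s,a,s')$ *regular* if $|f|$ and its Lipschitz constant in $\theta$ are bounded by a polynomial in $|s|+|s'|$. Define
$$Pf(\theta,s)=\sum_a\mu_\theta(a\mid s)\int f(\theta,s,a,s')\,P(ds'\mid s,a).$$
A function of a single state is inserted at $s'$, so that $P$ then acts as $P_\theta$. By Assumptions 3.1(c) and 3.2, $Pf$ is regular. The second consequence is that, for tame $\mathcal F_t$-measurable $x_t$,
$$x_t\,f(\theta_t,s_t,a_t,s_{t+1})\approx x_t\,Pf(\theta_t,s_t).\tag{11}$$
Indeed, the left side differs from its conditional mean by an $L^2$-bounded martingale difference. By Assumption 3.5, that conditional mean differs from the right side by $o(1)$ times a tame sequence. No slowness of $\theta_t$ is needed.

### B.2. Proof of Theorem 3.7

#### B.2.1. A scaled disagreement bound

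Let $D_t$ and $\tilde D_t$ be the maxima of $D$ over the coordinates of $w_t$ and $\tilde w_t$. All agents use the same matrix $A_t$. So (1), (8) and Lemma A.3 give
$$\tilde D_t\le(1+C\alpha_t|A_t|)D_t+C\alpha_t|b_t|,\qquad D_{t+1}\le\ell_2\tilde D_t.$$
By (10), $\alpha_t|A_t|\to0$. Hence eventually
$$\frac{D_{t+1}}{\alpha_{t+1}}\le\frac{1+\ell_2}2\,\frac{D_t}{\alpha_t}+C|b_t|.$$
Lemma A.1(b) gives $[\![D/\alpha]\!]\le C$. In particular $D_t\to0$, so the agents reach consensus.

Let $\bar w_t$ and $\bar b_t$ be the cooperative means. Then
$$\bar w_{t+1}=\bar w_t+\alpha_t(\bar b_t+\Delta_t-A_t\bar w_t),\qquad\Delta_t=L_t\tilde w_t/\alpha_t.\tag{12}$$
Each $(L_ty)^{(k)}$ is a difference of two convex combinations of the entries of $y^{(k)}$, so its size is at most $\operatorname{osc}y^{(k)}$. Therefore $|\Delta_t|\le C\tilde D_t/\alpha_t$, and the term $A_tw_t^i$ in (1) contributes at most $C|A_t|D_t$ to $\Delta_t$. This contribution is null, so
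$$[\![\,|\Delta|\,]\!]\le C,\qquad\Delta_t\approx L_t(b_t+w_t/\alpha_t).\tag{13}$$

#### B.2.2. Boundedness of the critic iterates

We verify (7), however fast $\theta_t$ moves. Write $X\gtrsim Y$ if $X_t\succeq Y_t+Z_t$ for some null sequence $Z$. Put
$$M(s,a)=\operatorname{diag}\big(\phi(s)\phi(s)^\top,\ \psi(s,a)\psi(s,a)^\top\big),\qquad M_t=M(s_t,a_t).$$

*The TD matrix dominates $M_t$.* Let $y_t=z_t-z_{t-1}$ and $c_1=(1-\gamma)/(1-\zeta)\in(0,1]$. By Lemma A.1(a),
$$z_t(\phi_t-\gamma\phi_{t+1})^\top\approx(z_t-\gamma z_{t-1})\phi_t^\top=c_1\phi_t\phi_t^\top+(1-c_1)y_t\phi_t^\top.$$
Since $\phi_t=\frac{1+\zeta}2y_t+\frac{1-\zeta}2(z_t+z_{t-1})$,
$$y_t\phi_t^\top\succeq\tfrac{1-\zeta}2\big(z_tz_t^\top-z_{t-1}z_{t-1}^\top\big)\approx0.$$
Hence $A_t\gtrsim\min(c_1,\inf_j\kappa_j)\,M_t$.

*The matrices $M_t$ are positive on windows.* Define $Q$ like $P$, with $\min_\theta\mu_\theta(a\mid s)$ in place of $\mu_\theta(a\mid s)$. Alternating (11) and Lemma A.1(a),
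$$M_t\approx PM(\theta_t,s_t)\succeq QM(s_t)\approx QM(s_{t+1})\gtrsim Q^2M(s_t)\gtrsim\cdots.$$
So $M_t\gtrsim Q^jM(s_t)$ for every $j\ge1$.

Fix any $\theta$. The stationary mean of $M$ is positive definite, since a vector in its kernel would lie in the kernel of $G(\theta)$. By (3), each state $s$ therefore has some $j$ with $P^jM(\theta,s)\succ0$. The policies $\pi_i$ are positive and continuous on the compact set $\Theta$, so $\min_{\theta'}\mu_{\theta'}$ vanishes exactly where $\mu_\theta$ does. Thus $Q^jM(s)\succ0$ as well.

Take a constant $R\ge2[\![U]\!]$, and let $k,\chi$ be given by Assumption 3.1(b) for $\{U\le R\}$. For some $j$, we have $Q^jM\succ0$ on a set of positive $\chi$-measure. As $Q\ge c_0P_{\rm safe}$, there is $c_2>0$ with
$$Q^{k+j}M\succeq c_0^k\int Q^jM\,d\chi\succeq c_2I\qquad\text{on }\{U\le R\}.$$
Elsewhere $Q^{k+j}M\succeq0$. Hence $M_t\gtrsim c_2(1-U_t/R)I$. The window sums of $1-U_t/R$ are at least $\tau/2-o(1)$. This proves (7) with a nonrandom $\delta>0$.

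Lemma A.2, applied to (12) with $y=0$ and $u=\bar b+\Delta$, now gives $\limsup|\bar w_t|\le C$. By (12) and (2), it follows that
$$\bar w_{t+1}-\bar w_t\to0,\qquad\theta_q-\theta_p=o(1)\ \text{ uniformly over }\alpha\text{-windows}.\tag{14}$$
The second statement uses $\beta_t=o(\alpha_t)$ and the tameness of $F_t^i$.

#### B.2.3. Averaging

Call a sequence $c_t$ *foreseeable* if there is a constant $C$ with the following property: for every $k$, the sequence differs by $o(1)$ from one that is bounded by $C$ and whose $t$-th term is $\mathcal F_{t-k}$-measurable.

Bounded nonrandom sequences are foreseeable. So are adapted sequences with $\limsup|c_t|\le C$ and vanishing increments, as one sees by truncating $c_{t-k}$. Shifts and products preserve the property.

For a scalar regular function $f(\theta,s)$, write $f_t=f(\theta_t,s_t)$. Under $\mu_\theta$, the stationary means of $f_t$ and $z_tf_t$ are
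$$\bar f(\theta)=\eta_\theta f(\theta,\cdot),\qquad m_f(\theta)=\sum_{l\ge0}\zeta^l\,\overline{\phi\,P^lf}(\theta).$$

**Lemma B.1.** *Let $f(\theta,s)$ be regular and let $c$ be foreseeable.*

*(a) The function $\bar f$ is Lipschitz, and $c_t\big(f_t-\bar f(\theta_t)\big)$ is null.*

*(b) The function $m_f$ is continuous, and $c_t\big(z_tf_t-m_f(\theta_t)\big)$ is null.*

*Proof.* For $x=1$ or $x=z$, we have the shift identity
$$c_tx_{t-1}f_t\approx c_{t+1}x_tf_{t+1}\approx c_{t+1}x_tf(\theta_t,s_{t+1})\approx c_{t+1}x_t(Pf)_t.\tag{15}$$
The three steps use Lemma A.1(a), (14) and (11). In the last one, $c_{t+1}$ is replaced by a bounded $\mathcal F_t$-measurable version, at a null cost.

(a) If $f$ does not depend on $\theta$, telescoping gives
$$\eta_{\theta'}f-\eta_\theta f=\sum_{k\ge0}\eta_{\theta'}(P_{\theta'}-P_\theta)(P_\theta^kf-\eta_\theta f).$$
We have $|\mu_{\theta'}-\mu_\theta|\le C|\theta'-\theta|U$. By (3) and bounded jumps, the $k$-th term is therefore at most $C\varrho^k|\theta'-\theta|\,\eta_{\theta'}V$ in size. Changing $\theta$ inside $f$ adds at most $C|\theta'-\theta|$. So $\bar f$ is Lipschitz, and $g=f-\bar f$ is regular.

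Applying (15) $k$ times gives $c_tg_t\approx c_{t+k}(P^kg)_t$. By (3), $[\![cg]\!]\le C\varrho^k[\![U]\!]$. Let $k\to\infty$.

(b) We have $|P^kf|^2\le P^k|f|^2\le CU$, uniformly in $k$. So the series for $m_f$ converges uniformly, and $m_f$ is continuous by (a). Put $E_t^f=z_tf_t-m_f(\theta_t)$. Then
$$E_t^f=\big[\phi_tf_t-\overline{\phi f}(\theta_t)\big]+\zeta\big[z_{t-1}f_t-m_{Pf}(\theta_t)\big].$$
Multiply by $c_t$. The first bracket becomes null by (a). In the second, use (15) together with $c_tm_{Pf}(\theta_t)\approx c_{t+1}m_{Pf}(\theta_t)$, which follows from Lemma A.1(a) and (14). This gives
$$c_tE_t^f\approx\zeta\,c_{t+1}E_t^{Pf}\approx\cdots\approx\zeta^kc_{t+k}E_t^{P^kf}.$$
Since $|E_t^{P^kf}|\le|z_t|^2+CU_t$ uniformly in $k$, we get $[\![cE^f]\!]\le C\zeta^k$. Let $k\to\infty$. ∎

Relation (11) reduces each entry of $A_t,b_t^i,F_t^i$ to one of the two forms in the lemma, with $\kappa_t$ absorbed into $c_t$. Hence $w^*$ is continuous, $B^i$ is Lipschitz, and for every foreseeable $c$,
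$$c_tA_t\approx c_tG(\theta_t),\qquad c_tb_t^i\approx c_th^i(\theta_t),\qquad c_tF_t^i\approx c_tB^i(\theta_t).\tag{16}$$

#### B.2.4. Tracking

Put $y_t=w^*(\theta_t)$. By (14), $y$ varies by $o(1)$ on windows and is foreseeable. Recursion (12) has the form required by Lemma A.2, with
$$u_t=\bar b_t-A_ty_t+\Delta_t\approx\tfrac1n\sum_ih^i(\theta_t)-G(\theta_t)y_t+\Delta_t=\Delta_t.$$
So $\limsup|\bar w_t-y_t|\le[\![\Delta]\!]/\delta$. Together with (13) and $D_t\to0$, this is (5).

Part (a) and the first claim of (b) follow from $[\![x]\!]\le\sqrt d\,\limsup\|x_t\|_\infty$. If the column sums are nonrandom, the entries of $L_t$ are foreseeable, so (16) gives the second claim of (b). In (c), nothing is discarded and the weight matrices give $L_t=0$. ∎

### B.3. Proof of Theorem 3.8

Windows now use the steps $\beta_t$. Let $W$ be the compact set of limit points of $\bar w_t$, and let $\hat w_t$ be a point of $W$ nearest to $\bar w_t$. Then $\bar w_t-\hat w_t\to0$.

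Each $w\in W$ is a limit of block averages of $w_t^i$. To see this, start the blocks along a subsequence where $\bar w_t\to w$, let their sizes grow slowly enough, and use (14) and consensus. Thus
$$B^i(\theta)w\in\bar g^i(\theta)\qquad\text{for all }w\in W,\ \theta\in\Theta.\tag{17}$$

The sequence $\bar w_t$ is foreseeable. So consensus and (16) give
$$F_t^iw_t^i\approx F_t^i\bar w_t\approx B^i(\theta_t)\bar w_t\approx B^i(\theta_t)\hat w_t.\tag{18}$$

Stack the matrices $B^i$ into $B$. For a starting time $p$, put $u_t=\beta_p+\dots+\beta_{t-1}$. Define $\vartheta_p(u)=\theta_t$ and $\hat w(u)=\hat w_t$ for $u\in[u_t,u_{t+1})$. By (2) and (18),
$$\vartheta_p=\Gamma\Big(\theta_p+\int_0^{\cdot}B(\vartheta_p)\hat w\,du+o(1)\Big),$$
where the error tends to zero uniformly on bounded intervals as $p\to\infty$.

Since $\Gamma$ and $B$ are Lipschitz, Picard iteration solves the same equation without the error:
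$$x_p=\Gamma\Big(\theta_p+\int_0^{\cdot}B(x_p)\hat w\,du\Big).$$
By (17) and Appendix A.3, $x_p$ is a solution of (6). Subtracting the two equations and applying Gronwall's inequality gives
$$\sup_{u\le T}|\vartheta_p(u)-x_p(u)|\to0\qquad\text{for every }T.\tag{19}$$

Fix $T$. For each large $t$, choose $p$ with $u_t\in[T,T+1]$. Then $p\to\infty$ with $t$, and (19) gives $|\theta_t-x_p(u_t)|\to0$. So every limit point of $\theta_t$ lies in the closure of $\{x(u):u\ge T,\ x\text{ a solution of (6)}\}$. As $T$ is arbitrary, every limit point lies in $\Lambda$. Since $\Theta$ is compact, $\operatorname{dist}(\theta_t,\Lambda)\to0$. ∎
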